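# EXACT EXPONENTS FOR CERTIFYING REPEATED POLICY IMPROVEMENTS IN A DORMANT ENVIRONMENT UNDER COVERAGE ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner that shares a policy among environments must judge updates for dormant environments from stored data. A recent certificate does this by a one-step Bellman comparison with a frozen anchor policy. We determine the cost of going one step further: accepting a policy that is two exact improvement steps from the anchor, while rejecting one that loses more than $\varepsilon$. We assume that tested policies have bounded $L_2$ discounted occupancy ratios, and we assume no function class. Fix the number of actions $A$ and the discount $\gamma$, put $x=\log A/\log(1/\gamma)$, and let the number of states $n$ exceed a quasi-polynomial in $1/\varepsilon$. One step can always be certified with $\widetilde O(\varepsilon^{-2})$ simulator observations. For $x>2$, two steps require $\widetilde\Theta(\varepsilon^{-x^2/(2x-2)})\log n$ stored bits when the environment is fully known while active. With at most $n^{1/12}$ observations available, they require $\widetilde\Theta(\varepsilon^{-x})$ observations and $\widetilde\Theta(\varepsilon^{-x})\log n$ bits. For $x\le2$ these exponents equal 2. Longer chains, return estimation, and protection of gains above the anchor have the same costs.

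## 1 INTRODUCTION

A policy shared by several recurring environments keeps changing while some of them are unavailable. Anonymous (2026), called *the source paper* below, protects each dormant environment with an anchor, a policy whose value was estimated while the environment was active. An update is admitted if its one-step Bellman shortfall against that value is small. Under coverage and representation conditions, with a fixed logging floor, a check costs $\widetilde O(\varepsilon^{-2})$ observations.

The anchor cannot move during dormancy. The test may therefore reject an improvement of an improvement and force a needless split of the shared policy. It may also admit an update that erases an earlier gain, as the source paper's Theorem 1(ii) acknowledges. We ask: *Can the certificate follow the policy at the same rate? If not, how much must a dormant environment leave behind? Can anything smaller than a replay buffer suffice?*

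Without coverage, importance sampling and trajectory trees evaluate a later policy at a cost exponential in the horizon (Precup et al., 2000; Kearns et al., 1999). Exponential sample costs can persist under coverage (Jia et al., 2024; Krishnamurthy et al., 2025; Li, 2026). These lower bounds do not limit how well an environment can be compressed once it has been learned. Appendix B compares the results in more detail.

**What this paper adds.** We prove matching bounds for arbitrary stored summaries, under the source paper's coverage condition and with no function class. The table gives the exponents of $1/\varepsilon$ when $x=\log A/\log(1/\gamma)>2$ and the state space is large.

| Guarantee | Memory, model known | Memory, at most $n^{1/12}$ observations | Observations |
|---|---|---|---|
| One step | at most $2$ | at most $2$ | at most $2$ |
| Two or more steps | $x^2/(2x-2)$ | $x$ | $x$ |

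**Contributions.**

1. **The optimal memory exponent.** A summary that joins trajectory prefixes and suffixes at a suitable time is optimal, up to logarithms, among all encodings (Theorem 1). We obtain the exponent for every $L_q$ coverage condition with $q\ge2$.
2. **The price of compression.** Improving on the exponent of plain replay requires a number of observations polynomial in the number of states (Theorem 2).
3. **The location of the barrier.** With a simulator, one step needs no function class (Proposition 3). The second step already costs as much as evaluating an arbitrary covered policy (Corollary 4).

## 2 Problem Setup

We study one dormant environment. An instance consists of an MDP with states $[n]$, actions $\{0,\dots,A-1\}$, kernel $P$ and rewards $r\in[0,1]$, together with an initial law $\xi$, a reference law $\mu$ and an anchor $\bar\pi$. Policies are stationary.

Put $c=1-\gamma$. Write $V^\pi$ for the value, $J(\pi)=\xi V^\pi$ for the return, and $T^\pi$ for the Bellman operator. The state law at time $t$ is $d_t^\pi$, and $d^\pi=c\sum_t\gamma^td^\pi_t$.

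We say that $\pi'$ *improves* $\pi$ if $T^{\pi'}V^\pi\ge V^\pi$ at every state. This means that the one-sided Bellman residual vanishes, and it implies $V^{\pi'}\ge V^\pi$.

**Definition 1 (Gate of depth $D$).** A gate consists of an encoder and a tester that share random bits. While the environment is active, the encoder writes a $B$-bit string. Later the tester receives this string and policies $\pi_0=\bar\pi,\pi_1,\dots,\pi_D$. The policies may depend on the instance, but not on the gate's randomness. With probability at least $2/3$, the tester must

- accept if each $\pi_j$ improves $\pi_{j-1}$;
- reject if $J(\pi_D)<J(\bar\pi)-\varepsilon$.

An *informed* encoder knows the instance. A *sampling* encoder knows $\bar\pi$ and adaptively requests observations. An observation is a draw from $\xi$, a draw from $\mu$, or the reward and a next state at any chosen pair $(s,a)$. Costs are worst-case, and computation is free.

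## 3 Algorithm and notation

The summary estimates the expected reward at time $t$ by cutting trajectories at a time $u\le t$. Covering all action sequences directly takes about $A^t$ paths. Covering the two sides of a common state takes about $A^u+A^{t-u}$. Coverage limits the number of common states needed.

**Junctions.** Let $\beta$ be the uniform policy. The parameters $\sigma$ and $\Lambda$ are set in Section 4. A *$(t,u)$-junction* consists of:

- a state $y\sim\eta=(\mu+d_u^\beta)/2$ and the number $\omega=d_u^\beta(y)/\eta(y)\le2$;
- $\lceil A^u\gamma^{\sigma u}\rceil$ prefixes $(s_0,a_0,\dots,s_{u-1},a_{u-1})$, drawn under $\beta$ from $\xi$ conditionally on $s_u=y$;
- $A^{t-u+1}$ suffixes $(s_u,a_u,\dots,s_t,a_t)$, drawn under $\beta$ from $s_u=y$, each with its last reward.

All paths are independent given $y$. For a policy $\pi$, the weight of a path is the product of $A\pi(a\mid s)$ over its state–action pairs. Let $Z_-$ be $\omega$ times the mean prefix weight. Let $Z_+$ be the mean over suffixes of the weight times the last reward. If $\omega=0$, omit the prefixes and put $Z_-=0$.

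**Algorithm 1** Junction summary (informed encoder)

1. Let $H$ be the least integer with $\gamma^H\le c\varepsilon/4$.
2. For each $t<H$, put $u=0$ if $x\le2$, and $u=\lfloor xt/(2x-\sigma)\rfloor$ otherwise.
3. Store $M_t=\lceil320\Lambda H\varepsilon^{-2}\gamma^{2t-\sigma u}\rceil$ independent $(t,u)$-junctions. Round $\omega$ and the rewards down to multiples of $\varepsilon A^{-H}/(16H)$.
4. Given $\pi$, average $Z_-Z_+$ over these junctions to obtain $\widehat J_t$. Return $\sum_{t<H}\gamma^t\widehat J_t$.

## 4 ASSUMPTIONS

**Assumption 1 (Coverage of tested policies).** One of the following conditions is fixed, and every policy given to the tester satisfies it. Such policies are called *covered*.

(a) *Discounted $L_q$ coverage*, for some $2\le q\le\infty$: $\|d^\pi/\mu\|_{L_q(\mu)}\le C$. Put $\sigma=q/(q-1)$, with $\sigma=1$ for $q=\infty$.

(b) *Per-step coverage*: $d_t^\pi\le C\mu$ for all $t$. Put $\sigma=0$.

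The case $q=2$, where $\sigma=2$, bounds exactly the coefficient in the source paper's preservation inequality (8). In every case put $\Lambda=(C/c)^2$.

**Assumption 2 (Parameter range).** The parameters $A\ge2$, $\gamma\in(0,1)$ and $C\ge18$ are fixed. The accuracy $\varepsilon$ is sufficiently small, and $\log n\ge K_0\log^3(1/\varepsilon)$ for a sufficiently large constant $K_0$.

Only the lower bounds use $C\ge18$ and the condition on $n$. Constants may depend on $A,\gamma,C,\sigma$. Tildes hide powers of $\log(1/\varepsilon)$ and hide no dependence on $n$ or $D$.

## 5 MAIN RESULTS

Define
$$
\kappa=\begin{cases}2,&x\le2,\\[2pt] \max\Big\{2,\ \dfrac{x^2}{2x-\sigma}\Big\},&x>2.\end{cases}
$$

**Theorem 1 (Optimal memory).** *Under Assumptions 1–2, for every $D\ge2$, the least memory of a depth-$D$ gate with an informed encoder is $\widetilde\Theta(\varepsilon^{-\kappa})\log n$ bits.*

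Under the source paper's coverage condition and for $x>2$,
$$\kappa=2+\frac{(x-2)^2}{2x-2}.$$
The rate $\varepsilon^{-2}$ thus extends to a second step exactly when $A\gamma^2\le1$. Per-step coverage gives $\kappa=\max\{2,x/2\}$. The proof is in Appendix C.1.

**Theorem 2 (Limited observations).** *Under Assumptions 1–2, let $D\ge2$ and $\bar x=\max\{2,x\}$. Every depth-$D$ gate whose sampling encoder uses at most $n^{1/12}$ observations needs $\widetilde\Omega(\varepsilon^{-\bar x})$ observations and $\widetilde\Omega(\varepsilon^{-\bar x})\log n$ bits. Storing trajectories of the uniform policy attains both bounds up to logarithmic factors.*

For $A=3$ and $\gamma=0.93$, the parameters of the source paper's recurrent experiment, the worst-case exponents under $L_2$ coverage are $\kappa\approx8.1$ and $\bar x\approx15.1$. The proof is in Appendix C.2.

**Proposition 3 (One step).** *Under Assumption 1, for every fixed $A$ and $\gamma$, a depth-one gate with a sampling encoder can use $\widetilde O(\varepsilon^{-2})$ observations and $\widetilde O(\varepsilon^{-2})\log n$ bits.*

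**Corollary 4 (Evaluation and retained gains).** *Under Assumptions 1–2, the bounds of Theorems 1 and 2 also hold for each of the following tasks, with success probability $2/3$.*

*(a) Estimate the return of a covered policy to within $\varepsilon$.*

*(b) Given covered policies $\pi_1,\pi_2$ that both improve a covered anchor, accept if $\pi_2$ improves $\pi_1$, and reject if $J(\pi_2)<J(\pi_1)-\varepsilon$.*

**Why regularity of the anchor does not help.** In the hard instances, $\mu$ is the stationary law of the uniform logger, which mixes in $O(\log(1/\varepsilon))$ steps. Every policy satisfies $\mu P^\pi\le A\mu$. The anchor value is known exactly, and all its Bellman images $T^\pi V^{\bar\pi}$ lie in a known three-dimensional space (Lemma 6). The difficulty lies in the value of the intermediate policy, which appears only after the environment has become dormant.

**Scope.** We do not assume that this intermediate value lies in a small known class, and the lower bounds say nothing about that stronger setting. They are consistent with the source paper's theorem, whose algorithm may reject the second step and split.

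## 6 Conclusion and Limitations

Under coverage alone, freezing the anchor is what keeps certification at rate $\varepsilon^{-2}$ for long horizons. Certifying one further step incurs the full cost of off-policy evaluation, whose memory and observation exponents we have determined.

The bounds concern one check, fixed $A$ and $\gamma$, and large state spaces. The hard policies are large deterministic tables with no exploration floor. Whether the same exponents hold for policies with short descriptions remains open.

## APPENDIX/PROOF ROADMAP

Appendix A outlines the argument, and Appendix B discusses earlier work. Appendix C proves the main statements from the five lemmas in Appendix D. A reader checking details may prefer to read D before C.

## A INGREDIENTS AND PROOF IDEAS

**Balancing the cut.** Coverage allows the squared density ratio at time $u$ to grow like $\gamma^{-\sigma u}$. The summary therefore stores about $A^u$ prefixes and $\gamma^{-\sigma u}A^{t-u}$ suffixes. Equating these at $\gamma^t\approx\varepsilon$ gives $x^2/(2x-\sigma)$.

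**From bits to states.** In the hard instances, certain states carry random names. The policy is a table indexed by all possible names, with noise at the false ones. An arbitrary stored string is then no more useful than a short list of true names.

**Forcing a long list.** The policy chooses a sign, follows an action word through a graph of large girth, and chooses a second sign. Its return depends on the product of the signs. The list must contain both ends of a path for a constant fraction of all words. A middle step with $A^k$ choices uses all the concentration that coverage permits, and a count of paths in trees matches the upper bound.

## B Related work

### B.1 Safe improvement and evaluation under coverage

One-step certificates rest on the performance difference identity (Kakade and Langford, 2002). Thomas et al. (2015) validate candidates by importance sampling. Marginalized weights can avoid its exponential variance when the density ratio can be learned (Liu et al., 2018).

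The closest lower bounds concern samples. Jia et al. (2024) treat offline evaluation. Krishnamurthy et al. (2025) prove bounds exponential in the horizon for agnostic policy learning, separately for generative access and for resets. They also build small policy emulators for Block MDPs under the stronger condition of pushforward concentrability. Li (2026) treats resets with a realizable policy class.

Exponential sample cost under coverage is therefore a known phenomenon. Theorem 2 gives the exact exponent for certification when both kinds of access are available, and shows that many further observations do not reduce the memory. We know of no earlier analogue of Theorem 1.

### B.2 Memory in continual learning

Chen et al. (2022) prove memory lower bounds for continual PAC learning, and Xu (2027) does so for protective regression updates. Their bounds grow with the number of tasks or the dimension. Ours arise from the horizon of one environment.

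### B.3 Borrowed techniques

Joining paths from two ends is an established Monte Carlo idea (Veach and Guibas, 1994; Banerjee and Lofgren, 2015). The product of signs follows Boolean hidden matching (Gavinsky et al., 2007). Lemma 7 uses the decomposition into dense sources of Göös et al. (2016), applied to advice strings by Coretti et al. (2018). The girth construction is due to Margulis (1982). Proposition 3 allocates samples across scales as in Levin (1987).

## C Proofs of the main results

Throughout, $R=\lfloor\sqrt n\rfloor$.

### C.1 Proof of Theorem 1

**Upper bound.** Apply Lemma 5 at accuracy $\varepsilon/4$ to $\bar\pi$ and $\pi_D$. Accept if the estimate of $J(\pi_D)-J(\bar\pi)$ is at least $-\varepsilon/2$. An improving chain has $J(\pi_D)\ge J(\bar\pi)$, so the gate is correct with probability at least $0.8$.

**Lower bound with exponent 2.** Use an excursion MDP (Appendix D.2) with $\ell=2$, so that $\theta$ is a constant. Put $\delta=8\varepsilon/\theta$ and take an index set $I$ of size $\lceil\delta^{-3}\rceil$. Stage 1 is $I\times[R]$. Given names $X\in[R]^I$, it is entered at $(i,X_i)$ with $i$ uniform. An action there leads to the terminal state with that action's sign.

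For $b=\pm1$, let the signs $z_i$ be independent with mean $b\delta$. Draw $X$ and the table $Y$ as in Appendix D.3, with $w$ constant. At $(i,j)$ the route plays action 1 if $Y(i,j)=1$ and action 0 otherwise. It satisfies (2), so the chain $\bar\pi,\pi_1,\pi_2$ of Lemma 6 is covered.

Here $f$ is the fraction of positive $z_i$. By Hoeffding's inequality, $|f-\frac12-\frac{b\delta}2|\le\delta/4$ with probability at least $0.99$. On this event the chain is improving if $b=1$, and it loses at least $2\varepsilon$ if $b=-1$. For $D>2$, repeat $\pi_2$.

The gate's acceptance probabilities for $b=\pm1$ thus differ by more than $0.3$. Condition on its random bits and apply Lemma 7 with $I_0=I$. Some $F\subseteq I$ satisfies
$$\Delta(F)\ge\tfrac14,\qquad |F|\le 2(B+6)/\log_2R.\tag{1}$$
Each coordinate has relative entropy $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$ between its two laws. Pinsker's inequality gives $\Delta(F)\le2\delta\sqrt{|F|}$. Hence $B=\Omega(\varepsilon^{-2}\log n)$.

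**Lower bound for $x>2$.** Use the walk instance (Appendix D.5) with
$$k=1+\Big\lfloor\frac{\sigma m}{x-\sigma}\Big\rfloor,\qquad t=2m+k,\qquad \ell=t+3.$$
Take the largest $m$ with $\gamma^\ell/(2\ell)>\varepsilon$. Then $\gamma^t=O(\varepsilon\log(1/\varepsilon))$.

By Lemma 9 the acceptance probabilities differ by at least $1/3$, so Lemma 7 again gives a set $F$ satisfying (1). Either $|F|>A^t$, or Lemmas 8 and 9 give $\frac14\le8A^m|F|/A^t$. In both cases $|F|\ge A^{m+k}/32$. Finally,
$$m+k=\frac{xm}{x-\sigma}+O(1),\qquad t=\frac{(2x-\sigma)m}{x-\sigma}+O(1).$$
Since $A=\gamma^{-x}$, we have $A^{m+k}=\Theta(\gamma^{-tx^2/(2x-\sigma)})$. Thus $B=\widetilde\Omega(\varepsilon^{-x^2/(2x-\sigma)})\log n$. □

### C.2 Proof of Theorem 2

**Upper bound.** For each $t<H$, store $\lceil40H\varepsilon^{-2}\gamma^{2t}A^{t+1}\rceil$ trajectories of $\beta$ from $\xi$ through time $t$. A trajectory's weight times its last reward has mean $\mathbb E^\pi r(s_t,a_t)$ and second moment at most $A^{t+1}$.

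The resulting estimate of the truncated return has variance at most $\varepsilon^2/40$. It uses $\widetilde O(\varepsilon^{-\bar x})$ observations. Chebyshev's inequality, truncation and rounding give error at most $\varepsilon$ with probability at least $0.9$, as in Lemma 5. Form the gate as in Appendix C.1.

**Memory lower bound.** For $x\le2$, apply Theorem 1. For $x>2$, use the walk instance with $k=1$ and the largest $m$ satisfying $\gamma^\ell/(2\ell)>\varepsilon$. Then $A^t=\widetilde\Omega(\varepsilon^{-x})$.

An observation displays a source's name only when a transition from the hub, or a draw from $\mu$, lands in stage 1. That source is uniform and independent of the past. We may therefore draw in advance a list of $N\le n^{1/12}$ independent uniform sources and use them in order. Fix this list, all other sampling randomness, and the gate's random bits, which are jointly independent of $X$. The stored string is then a function of $X_{I_0}$, where $I_0$ consists of the listed sources and all sinks.

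Two entries of the list reach a common sink with probability at most $A^{2t}/|\Gamma|$. The probability that any two do so is at most $2n^{-1/30}A^{2t}\le0.01$. Outside this event, Lemma 8(a) shows that each sink ends at most one path from a listed source. Hence $\Delta(F)\le e(F)/A^t\le|F|/A^t$ for all $F\subseteq I_0$. Lemma 7 gives
$$\frac13\le0.01+0.05+\frac{2(B+6)}{A^t\log_2R},$$
so $B=\Omega(A^t\log n)$.

**Observation lower bound.** In both hard families the rewards do not depend on $X$. An encoder can therefore store its $N$ observed states in $N\lceil\log_2n\rceil$ bits and let the tester repeat its computation. The memory bound gives $N=\widetilde\Omega(\varepsilon^{-\bar x})$. □

### C.3 Proof of Proposition 3

Put $\tau=c^2\varepsilon/C$ and $L=\lceil\log_2(2/\tau)\rceil$. For each level $j=1,\dots,L$, draw $\lceil12L\,4^{-j}\tau^{-2}\rceil$ states from $\mu$.

At each level-$j$ state, store estimates $\widehat q(s,a)$ of $cQ^{\bar\pi}(s,a)$ for all actions, with error at most $2^{-j}/4$. By Hoeffding's inequality, $O(4^j\log(1/\varepsilon))$ rollouts of length $O(\log(1/\varepsilon))$ per estimate make all estimates accurate with probability $0.9$. Summing over levels gives the stated costs.

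Reject if, at some level-$j$ state,
$$\sum_a\big(\bar\pi(a\mid s)-\pi_1(a\mid s)\big)\widehat q(s,a)>2^{-j}/2.$$
The left side is within $2^{-j}/2$ of $g(s)=c(V^{\bar\pi}-T^{\pi_1}V^{\bar\pi})(s)$, and $g\le1$. An improving policy has $g\le0$ and is accepted.

Suppose instead that $J(\pi_1)<J(\bar\pi)-\varepsilon$. The identity $J(\bar\pi)-J(\pi_1)=c^{-2}\mathbb E_{d^{\pi_1}}g$ and Cauchy–Schwarz give $\mathbb E_\mu g_+^2>\tau^2$. Also
$$\mathbb E_\mu g_+^2\le\tau^2/4+\sum_{j=1}^L4^{1-j}\mu(g>2^{-j}).$$
Some level thus has $\mu(g>2^{-j})\ge4^j\tau^2/(6L)$. Its sample misses that set with probability at most $e^{-2}$. The total error is at most $0.1+e^{-2}<1/3$. □

### C.4 Proof of Corollary 4

The upper bounds above estimate returns, so they solve both tasks. For the lower bound in (a), an estimator of accuracy $\varepsilon/4$ gives a gate on the hard instances, where $J(\bar\pi)=\theta/2$ is known.

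For (b), change the anchor to the policy that plays 1 at the hub and 0 elsewhere. Its value is identically zero, so every policy improves it. It is covered by Lemma 6(b), because its route is the one with the zero word and $Y\equiv-1$. Since $J(\pi_1)=\theta/2$, task (b) requires the same decisions as the gate did. □

## D SUPPORTING THEORETICAL RESULTS

### D.1 The junction estimator

**Lemma 5.** *Algorithm 1 stores $\widetilde O(\varepsilon^{-\kappa})\log n$ bits. For each covered $\pi$, it estimates $J(\pi)$ to within $\varepsilon$ with probability at least $0.9$.*

*Proof.* Let $\rho=d_u^\pi/\mu$. Under Assumption 1(a), Jensen's inequality and $d_u^\pi\le\gamma^{-u}d^\pi/c$ give
$$\mathbb E_\mu\rho^2=\mathbb E_{d_u^\pi}\rho\le\|\rho\|_{L_q(\mu)}^\sigma\le\Lambda\gamma^{-\sigma u}.$$
Under Assumption 1(b), the same final bound is immediate.

Consider one junction before rounding. Put $h=d_u^\pi/\eta$, so that $\mathbb E_\eta h=1$ and $\mathbb E_\eta h^2\le2\Lambda\gamma^{-\sigma u}$. A change of measure gives
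$$\mathbb E[Z_-\mid y]=h(y),\qquad \mathbb E[Z_+\mid y]=\mathbb E^\pi[r(s_t,a_t)\mid s_u=y]\le1.$$
The terms averaged in $Z_-$ lie in $[0,2A^u]$, and those in $Z_+$ lie in $[0,A^{t-u+1}]$. Therefore
$$\mathbb E[Z_-^2\mid y]\le h(y)^2+2\gamma^{-\sigma u}h(y),\qquad\mathbb E[Z_+^2\mid y]\le2.$$
By conditional independence, $Z_-Z_+$ has mean $\mathbb E^\pi r(s_t,a_t)$ and second moment at most $8\Lambda\gamma^{-\sigma u}$.

The output therefore has variance at most $\varepsilon^2/40$, and it is within $\varepsilon/2$ of its mean with probability at least $0.9$. Truncation contributes at most $\varepsilon/4$. So does rounding, because a prefix weight times a suffix weight is at most $A^H$.

For $t<H$ we have $\gamma^t>c\varepsilon/4$, so the ceiling in $M_t$ costs at most a factor of two. The number of entries stored for time $t$ is
$$O\big(H^2\varepsilon^{-2}\gamma^{2t}(A^u+\gamma^{-\sigma u}A^{t-u})\big).$$
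For $x\le2$ this is $O(H^2\varepsilon^{-2})$. For $x>2$, both terms in the inner parentheses are $O(\gamma^{-tx^2/(2x-\sigma)})$, which gives $O(H^2\varepsilon^{-\kappa})$. Each entry takes $O(\log n+\log(1/\varepsilon))$ bits. Sum over $t<H$. □

### D.2 Excursions and two-step chains

Give odd actions the sign $+$ and even actions the sign $-$. Under $\beta$, each sign has probability at least $1/3$.

An *excursion MDP* has a hub $o$, which is the initial state, and stages $1,\dots,\ell$. Stage $\ell$ consists of the terminal states $\oplus$ and $\ominus$. Put
$$p=1/\ell,\qquad\lambda=\gamma(1-p)+p\gamma^{\ell+1},\qquad\theta=\frac{p\gamma^\ell}{1-\lambda}\in[p\gamma^\ell,1/c].$$

- At the hub, an even action pays $c\theta/2$ and stays. An odd action enters stage 1 with probability $p$, according to a fixed law, and otherwise stays.
- Every action leads from stage $i<\ell$ to stage $i+1$, and from stage $\ell$ to the hub.
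- An odd action at $\oplus$ pays 1. All remaining rewards are zero.

Pad to $n$ states with unreachable copies of $\ominus$. Let $\mu$ be the stationary law of $\beta$, and let $\bar\pi$ always play 0.

A *route* is a choice of actions on stages $1,\dots,\ell-1$. Let $f$ be the probability that an excursion following it ends at $\oplus$. The policies $\pi_1$ and $\pi_2$ both follow the route and play 1 at stage $\ell$. At the hub, $\pi_1$ plays 0 and $\pi_2$ plays 1.

**Lemma 6.**

*(a) The policy $\pi_1$ improves $\bar\pi$, and $\pi_2$ improves $\pi_1$ if $f\ge1/2$. Moreover $J(\bar\pi)=J(\pi_1)=\theta/2$ and $J(\pi_2)=\theta f$.*

*(b) Let $\nu_i$ and $\nu_i^\beta$ be the laws of an excursion's stage-$i$ state under the route and under $\beta$. Suppose that*
$$\nu_i\le3\gamma^{-\sigma i}\nu_i^\beta\quad\text{for all }i.\tag{2}$$
*Then $\bar\pi,\pi_1,\pi_2$ are covered with $C=18$, whatever actions they take at stage $\ell$.*

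*(c) Every policy $\pi$ satisfies $\mu P^\pi\le A\mu$ and $T^\pi V^{\bar\pi}\in\mathrm{span}\{V^{\bar\pi},\mathbf 1_o,\mathbf 1_\oplus\}$. From any state, $\beta$ is at the hub after $\ell$ steps with probability at least $1/2$.*

*Proof.* (a) The anchor has value $\theta/2$ at the hub and $\gamma^{\ell+1-i}\theta/2$ on stage $i$. Hence $T^{\pi_1}V^{\bar\pi}=V^{\bar\pi}+\mathbf 1_\oplus$. The policies $\pi_1$ and $\pi_2$ differ only at the hub, where
$$V^{\pi_1}(o)=\theta/2,\qquad T^{\pi_2}V^{\pi_1}(o)=(1-\lambda)\theta f+\lambda\theta/2.$$
Finally, $V^{\pi_2}(o)=p\gamma^\ell f+\lambda V^{\pi_2}(o)$.

(b) We have $\mu(o)\ge1/2$, and each stage has $\mu$-mass at least $p/6$. The policies $\bar\pi$ and $\pi_1$ never leave the hub, so their density ratios are at most 2.

Under $\pi_2$, stage $i$ has mass at most $p$ at each time and discounted mass at most $p\gamma^i$. Its conditional law is $\nu_i$. For $\sigma=0$ this gives $d_t^{\pi_2}\le18\mu$. Otherwise it gives $d^{\pi_2}/\mu\le18\gamma^{(1-\sigma)i}$ on stage $i$, which settles $q=\infty$. For finite $q$, use $(\sigma-1)(q-1)=1$:
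$$\|d^{\pi_2}/\mu\|_{L_q(\mu)}^q\le2^{q-1}+\sum_{i=1}^\ell p\gamma^i\,18^{q-1}\gamma^{-i}\le18^q.$$

(c) The first claim follows from $P^\pi\le AP^\beta$. The second holds because $T^\pi V^{\bar\pi}=V^{\bar\pi}$ outside $\{o,\oplus\}$. The uniform policy reaches the hub within $\ell$ steps and stays until time $\ell$ with probability at least $(1-p/2)^\ell\ge1/2$. □

### D.3 Random names

Let $I$ be a finite set, and let the names $X$ be uniform on $[R]^I$. For $b=\pm1$, draw a pair $(w,z)$ with $z\in\{\pm1\}^I$ from a law depending on $b$, independently of $X$.

Define $Y\in\{\pm1\}^{I\times[R]}$ by $Y(i,X_i)=z_i$, with all other entries independent and uniform. For $F\subseteq I$, let $\Delta(F)$ be the total variation distance between the two laws of $(w,z_F)$.

**Lemma 7.** *Suppose $R\ge(1000|I|)^2$. Let a $B$-bit string be a function of $X_{I_0}$, where $I_0\subseteq I$. For any test based on the string, $w$ and $Y$, the acceptance probabilities under $b=\pm1$ differ by at most*
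$$0.05+\max\{\Delta(F):F\subseteq I_0,\ |F|\le2(B+6)/\log_2R\}.$$

*Proof.* Split the preimage in $[R]^{I_0}$ of each string as follows. While its remainder $E$ has density at least $2^{-B-6}$, choose an inclusion-maximal $F\subseteq I_0$ for which some value $a_F$ satisfies
$$\Pr[X_F=a_F\mid E]\ge R^{-|F|/2}.$$
The empty set qualifies, so such an $F$ exists. Remove the piece $E\cap\{X_F=a_F\}$. The remainders left at the end have total probability at most $1/64$.

A piece has density between $2^{-B-6}R^{-|F|/2}$ and $R^{-|F|}$. Hence $|F|\le2(B+6)/\log_2R$. Conditionally on the piece, every nonempty $U\subseteq I\setminus F$ satisfies $\Pr[X_U=a_U]\le R^{-|U|/2}$ for all $a_U$. This follows from maximality and from the independence and uniformity of the coordinates outside $I_0$.

Condition on a piece and on $(w,z)$. The rows of $Y$ outside $F$ are independent of the rows in $F$. Their density with respect to the uniform law is
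$$\mathbb E_X\prod_{i\notin F}\big(1+z_iY(i,X_i)\big)=1+\sum_{U\ne\emptyset}\sum_{a_U}\Pr[X_U=a_U]\prod_{i\in U}z_iY(i,a_i).$$
The products on the right are orthonormal. The $\chi^2$ divergence from uniform is therefore
$$\sum_{U\neq\emptyset}\sum_{a_U}\Pr[X_U=a_U]^2\le(1+R^{-1/2})^{|I|}-1\le e^{0.001}-1.$$
So replacing these rows by uniform ones changes each law by less than $0.016$ in total variation.

After the replacement, $(w,Y)$ is a randomized function of $(w,z_F)$ that does not depend on $b$. The two conditional laws of $(w,Y)$ thus differ by at most $\Delta(F)+0.032$. Average over pieces and add $1/64$. □

### D.4 A layered graph with few paths between small sets

Fix $m,k\ge1$ and put $t=2m+k$. Take layers $0,\dots,2m+1$, each a copy of a finite group $\Gamma$. Step $j$ joins layers $j-1$ and $j$. Its labels are the $A$ actions, except that the labels of step $m+1$ are the $A^k$ strings of $k$ actions. Label $a$ at step $j$ joins $v$ to $vg_{j,a}$, for a chosen $g_{j,a}\in\Gamma$.

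The vertices of the first and last layers are *sources* and *sinks*, and $I$ is their disjoint union. A word $w$ of $t$ actions gives a *forward path* from each source $v$ to a sink $vg_w$. Let $e(F)$ count the forward paths with both ends in $F\subseteq I$.

**Lemma 8.** *There are a group $\Gamma_0$ with $\log|\Gamma_0|=O(t^3)$ and elements $g_{j,a}\in\Gamma_0$ with the following properties, whenever $\Gamma$ is the product of $\Gamma_0$ and a finite cyclic group.*

*(a) A forward path is determined by its two ends.*

*(b) If $|F|\le A^t$, then $e(F)\le8A^m|F|$.*

*Proof.* **Girth.** Put $G=\lceil2(2m+1)(t\log_2A+1)\rceil+1$ and $h=2mA+A^k$. The matrices
$$S_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad S_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group (Sanov, 1947). Hence so do the conjugates $S_1^iS_2S_1^{-i}$ for $1\le i\le h$. Assign these to the $h$ pairs $(j,a)$.

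Each conjugate and its inverse have absolute row sums at most $3(2h+1)^2$. A nonempty reduced word of length at most $G$ is therefore a nonidentity matrix whose entries are bounded by $Q=(3(2h+1)^2)^G$. It remains a nonidentity element of $\Gamma_0=\mathrm{SL}_2(\mathbb Z/(Q+2)\mathbb Z)$.

A cycle in the graph spells a nonempty reduced word equal to the identity. The girth thus exceeds $G$. This proves (a), and $\log|\Gamma_0|=O(G\log h)=O(t^3)$.

**Reduction to a tree.** Form a graph on $F$ with one edge for each forward path counted by $e(F)$. Assume $\bar e=e(F)/|F|>0$. Repeatedly delete vertices of degree below $\bar e$. Deleting every vertex would remove fewer than $e(F)$ edges, so a nonempty subgraph of minimum degree at least $\bar e$ remains.

Let $U_r$ be the ball of radius $r$ about a vertex of this subgraph. Some $r\le\log_2|F|$ has $|U_{r+1}|\le2|U_r|$. At least $\bar e|U_r|/2\ge\bar e|U_{r+1}|/4$ edges of the subgraph meet $U_r$, and their ends lie in $U_{r+1}$.

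The union of the corresponding forward paths is connected and has radius at most $(2m+1)(r+1)$. If it contained a cycle, it would contain one of length at most $2(2m+1)(r+1)+1\le G$. It is therefore a tree.

**Counting in the tree.** Root the tree. Each of these paths has a unique highest vertex, which is an ancestor of both ends. Let $j$ be the layer of that vertex.

- If $j\ge m+1$, charge the path to its source. The source, $j$, and the last $2m+1-j\le m$ labels determine the path.
- If $j\le m$, charge the path to its sink. The sink, $j$, and the first $j$ labels determine the path.

Neither description uses the label of step $m+1$. Each vertex is thus charged at most $1+A+\dots+A^m\le2A^m$ times. It follows that $\bar e|U_{r+1}|/4\le2A^m|U_{r+1}|$, which proves (b). □

### D.5 The walk instance

Let $x>2$ and put $\ell=t+3$. Suppose that
$$k-1\le\frac{\sigma m}{x-\sigma},\qquad\frac{\gamma^\ell}{2\ell}>\varepsilon.$$
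Then $t=O(\log(1/\varepsilon))$. By Assumption 2, the cyclic factor in Lemma 8 can be chosen so that $n^{1/5}/2\le|\Gamma|\le n^{1/5}$. Given names $X\in[R]^I$, define an excursion MDP as follows.

- **Stage 1** consists of pairs (source, name). It is entered at $(v,X_v)$ for a uniform source $v$. An action stores its sign, drops the name, and starts a walk at $v$.
- **Stages $2,\dots,t+1$** carry a vertex and the stored sign. Their $t$ actions drive the walk. During step $m+1$, a buffer in the state holds the actions chosen so far. The $k$th action completes the label, moves the vertex, and clears the buffer.
- **Stage $t+2$** consists of triples (sink, name, sign). A walk ending at the sink $v'$ arrives with the name $X_{v'}$. The next action's sign multiplies the stored sign, and the product selects $\oplus$ or $\ominus$.

Transitions out of a state ignore its name. Before padding there are at most $3|\Gamma|R+2tA^k|\Gamma|+3\le n$ states. Also $R\ge(1000|I|)^2$.

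For $b=\pm1$, draw $w$ uniformly from the $A^t$ words. Give the sources independent uniform signs $z_v$, and give the sink $vg_w$ the sign $bz_v$. Draw $Y$ as in Appendix D.3. The route follows $w$ during the walk. At a state showing vertex $i$ and name $j$, it plays 1 if $Y(i,j)=1$ and 0 otherwise. In particular, the chain is a function of $(w,Y)$.

**Lemma 9.** *The chain $\bar\pi,\pi_1,\pi_2$ is covered. It is improving if $b=1$ and loses more than $\varepsilon$ if $b=-1$. Moreover, $\Delta(F)\le e(F)/A^t$ for every $F\subseteq I$.*

*Proof.* Under $\beta$, the vertex at each nonterminal stage is uniform and independent of the actions. A buffer of length $j$ is uniform and independent of the stored sign. Each reachable state therefore has probability at least $1/(3A^j|\Gamma|)$.

Under the route the vertex is also uniform, so each state has probability at most $1/|\Gamma|$. A buffer of length $j\ge1$ occurs at stage $i=m+j+2$. Since $j\le k-1$, we have $xj\le\sigma(m+j)$, and so $A^j\le\gamma^{-\sigma i}$. Each terminal sign has probability at least $1/3$ under $\beta$. This proves (2), and Lemma 6(b) gives coverage.

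Along every excursion, the route's two signs multiply to $b$. Thus $f=1$ if $b=1$ and $f=0$ if $b=-1$. The second claim follows from Lemma 6(a) and $\theta/2\ge\gamma^\ell/(2\ell)>\varepsilon$.

Finally, fix $w$. Unless $F$ contains both ends of a forward path with word $w$, the vector $z_F$ is uniform under both values of $b$. At most $e(F)$ of the $A^t$ words are exceptional. □
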